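# Skipping the Prefix: A Sharp Computational Threshold for GF(2) Circuit Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The GF(2) reconstruction benchmark of Koplow and Galanti hides each new monomial behind a mask built from the previous $g$ monomials. We determine how many examples a polynomial-time solver needs to break this mask without the prefix. Assuming that low-noise learning parity with noise (LPN) is hard, the answer is $(1+o(1))\,rg$, where $r$ is the affine dimension over GF(2) of the monomials restricted to the payload sphere. Above this threshold, Gaussian elimination recovers the next monomial and the entire prefix. Below it, the labels are pseudorandom and no efficient solver beats guessing. At the benchmark's parameters, each hidden term holds under 8 bits of entropy but protects 54 examples. We also solve the problem for every fixed finite class of terms, prior and payload distribution, where the optimal solver repeats elimination in rounds. This determines the rates at which Slepian–Wolf codes made of random parities can be decoded in polynomial time.

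## 1 Introduction

The *Diligent Learner* framework ties the cost of test-time search to the probability $\gamma$ of proposing a correct next step [Shalev-Shwartz and Shashua, 2025]. To measure it, Koplow and Galanti [2026] ask a model to reconstruct a Boolean circuit one monomial at a time. Their labels are masked by the earlier monomials, so that success should require both the revealed history and the new data. They find that models which write and run programs remain accurate at large depth.

A model that can run programs can also attack the mask. The masking guarantee proved for the benchmark concerns a single example, whereas every example in a batch reuses the same hidden monomials. This raises a question: *how much data can the benchmark release before an efficient tool makes the prefix unnecessary?*

Entropy does not settle this. With $N$ possible monomials, the labels stop being statistically uniform once there are more than $(g+1)\log_2N$ of them. The obvious way to exploit that is to search over all prefixes, which takes time exponential in $g$.

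We show that for efficient solvers the governing quantity is a dimension. A solver can forget that each hidden term is a monomial and retain only that it lies in the affine hull of the monomials. If the hull has dimension $r$, this gives a linear system with about $rg$ unknowns. Under low-noise LPN, no efficient solver improves on it, even in the leading constant (Thm. 4.4).

For general payload distributions, one elimination is no longer optimal. Learning the terms on some payloads shrinks their affine hulls on the others, and this can start a cascade. We identify where the cascade stops and prove that all remaining labels are pseudorandom (Thm. 4.5).

## 2 Related Work

**The benchmark.** Koplow and Galanti [2026] prove single-example masking and give a decoder that uses the prefix. A revised version [Koplow, Galanti and Poggio, 2026] notes that correlations across examples are not covered, and studies them by simulation. We know of no earlier guarantee against all efficient data-only solvers.

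**Parities with structured noise.** LPN as a hardness assumption goes back to Blum et al. [1993], and its low-noise form to Alekhnovich [2003]. Arora and Ge [2011] show that batches of noise with suitably restricted support can be removed by linearization, given polynomially many batches. Golowich et al. [2024] and Li et al. [2025] give conditions under which dependent noise remains hard. Bartusek et al. [2019] treat a particular structured noise law with a bounded number of samples.

Closest to our reduction are those for *regular* noise, which has one error per block [Feneuil et al., 2022; Liu et al., 2024]. We borrow their device of conditioning on how the errors fall into blocks. We also use the search-to-decision argument of Applebaum et al. [2007].

These works concern uniformly random linear equations. The benchmark's equations are products of an address and a payload, and its "noise" follows a prescribed law on a nonlinear set. Our reduction handles both features without losing a constant factor in the number of examples. Lem. 4.2 is similar in spirit to the result of Christ and Gunn [2024] that a small random subcode of a random sparse-check code looks uniform.

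**Distributed source coding.** Correlated sources can be compressed separately down to their entropy limits [Slepian and Wolf, 1973], and random linear maps suffice [Csiszár, 1982]. Specially designed maps admit efficient decoding [Abbe, 2011]. Cor. 4.6 gives the efficiently decodable region when the maps are uniformly random.

## 3 Background

### 3.1 The benchmark

Write $\mathbb F=\mathrm{GF}(2)$. Fix $1\le d-1\le w\le p-1$ and let $N=\binom p{d-1}$. An instance consists of independent uniform supports $S_j\subseteq[p]$ of size $d-1$, with monomials $M_S(v)=\prod_{i\in S}v_i$. At step $g$, the oracle returns $K$ independent examples $(a,v,y)$. The address $a\in\mathbb F^g$ is uniform, the payload $v\in\{0,1\}^p$ is uniform of weight $w$, and

$$y=M_{S_{g+1}}(v)+\sum_{j=1}^g a_jM_{S_j}(v).$$

A *data-only* solver sees only this batch. Its step-success probability $\gamma_g$ is the probability that it outputs $S_{g+1}$. Distinct supports give distinct functions on the sphere, since for $i\notin S$ some $w$-set contains $S$ and omits $i$.

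The original implementation rejects $a=0$, which changes the law by at most $K2^{-g}$. We omit its optional decodability filter.

### 3.2 The assumption and two tools

*Efficient* means computable by randomized circuits of polynomial size. This covers a fixed language model with polynomially many tokens and polynomial-time tools. *Negligible* means eventually smaller than every inverse polynomial.

**Assumption $\mathrm{LPN}_\beta$** ($\tfrac12\le\beta<1$). Let $m=\mathrm{poly}(n)$. Let $G\in\mathbb F^{m\times n}$ and $\sigma\in\mathbb F^n$ be uniform, and let $e\in\mathbb F^m$ have independent Bernoulli$(n^{-\beta})$ entries. Every efficient algorithm given $(G,G\sigma+e)$ finds $\sigma$ with negligible probability.

For fixed benchmark parameters we need only $\beta=\frac12$ and $m=O(n)$. We use two classical results.

**List decoding** [Goldreich and Levin, 1989]. Suppose a procedure guesses $\langle\xi,\sigma\rangle$, for uniform $\xi\in\mathbb F^n$, with probability at least $\frac12+\varepsilon$. Then $\mathrm{poly}(n/\varepsilon)$ time and calls to it yield a list that contains $\sigma$ with probability at least $\frac12$.

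**Matroid partition** [Edmonds and Fulkerson, 1965]. Consider matroids with rank functions $\mathrm{rk}_j$ on one finite set. The set splits into parts $I_j$, each independent in the corresponding matroid, if and only if $|T|\le\sum_j\mathrm{rk}_j(T)$ for every subset $T$.

## 4 Theory

### 4.1 Problem formulation

**The masked model.** Let $V$ be a finite set of payloads with law $\mu$. Let $C\subseteq\mathbb F^V$ be a class of terms with prior $\pi$. Both laws have full support. Draw $X_0,\dots,X_g$ independently from $\pi$. Example $k$ has $v_k\sim\mu$, a uniform address $a_k\in\mathbb F^g$, and label

$$y_k=X_0(v_k)+\sum_{j=1}^g a_{kj}X_j(v_k).\tag{1}$$

The goal is to find $X_0$. In the benchmark, $V$ is the sphere, $C$ consists of the $N$ monomials, both laws are uniform, and $X_0=M_{S_{g+1}}$.

**Security.** For $F\subseteq V$, put $z_j=X_j|_F$ and $z=(z_1,\dots,z_g)$. The *real* distribution consists of $X_0$, $z$ and the $K$ examples. The *ideal* distribution replaces every label with $v_k\notin F$ by an independent fair bit. The mask is *secure outside $F$* if every efficient test distinguishes the two with negligible advantage.

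Ideal examples depend on $X_0$ only through $X_0|_F$, and a test can compare a solver's answer with $X_0$. Security outside $F$ therefore implies, for every efficient data-only solver,

$$\gamma_g\le\Gamma(F)+\mathrm{negl}(g),\qquad \Gamma(F):=\sum_{\zeta\in C|_F}\ \max_{x\in C:\ x|_F=\zeta}\pi(x).\tag{2}$$

**Remaining dimension.** The *fiber* of $x\in C$ over $F$ is $\{x'\in C:x'|_F=x|_F\}$. Its affine hull is $x+L_F(x)$, where

$$L_F(x)=\mathrm{span}\{x+x':x'\in C,\ x'|_F=x|_F\}.$$

The space $L_F(x)$ depends only on $x|_F$. Define

$$R(A\mid F)=\mathbb E_{x\sim\pi}\dim\big(L_F(x)|_A\big).$$

This is the average number of linear unknowns per term on $A$ once the values on $F$ are known.

**Stable sets.** Fix a sampling rate $c>0$. Call $F$ *stable* if

$$c\,\mu(A)<R(A\mid F)\quad\text{for every nonempty }A\subseteq V\setminus F.\tag{3}$$

With $cg$ examples, every set of payloads outside a stable set has fewer equations than unknowns. Call $c$ *critical* if $c\mu(A)=R(A\mid F)$ for some $F$ and some nonempty $A\subseteq V\setminus F$. There are finitely many critical rates.

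**Lemma 4.1** (Smallest stable set). *There is a stable set $F_c$ contained in every stable set.*

### 4.2 The planted-kernel construction

Our reduction hides an LPN codeword in the kernel of the benchmark's equations. It chooses addresses that annihilate a given random code, so we must show that these addresses still look uniform.

Fix subspaces $L_1,\dots,L_g\subseteq\mathbb F^V$ and payloads $v_1,\dots,v_K$. Let $\mathbf L=L_1\times\dots\times L_g$, and let $\phi_j(v)\in L_j^*$ be evaluation at $v$. An address list $a$ defines a linear map

$$\Phi_a:\mathbf L\to\mathbb F^K,\qquad(\Phi_au)_k=\sum_j a_{kj}u_j(v_k).$$

Say that the payloads have *slack $\ell$* if $[K]$ splits into sets $I_1,\dots,I_g$ such that:

- for each $j$, the functionals $(\phi_j(v_k))_{k\in I_j}$ are linearly independent;
- each space occurring among $L_1,\dots,L_g$ occurs at $\ell$ or more indices $j$ with $I_j=\emptyset$.

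**Lemma 4.2** (Planting is invisible). *Suppose the $L_j$ take at most $Z$ distinct values, the payloads have slack $3n$ with $n\ge1$, and $K<2^n$. Put $\delta=(1-K2^{-n})^{-Z}-1$.*

1. *Draw a uniform linear map $U:\mathbb F^n\to\mathbf L$, and then a uniform $a$ subject to $\Phi_aU=0$. The law of $a$ is within total variation $\sqrt\delta$ of uniform.*
2. *For uniform $a$, the map $\Phi_a$ is onto with probability at least $1-\delta$.*

In the next lemma, the model and $F$ may depend on $g$. We assume that $|C|$ and $K$ are polynomial in $g$. We also assume that sampling payloads, testing membership in $F$ and evaluating terms are efficient.

**Lemma 4.3** (Slack implies security). *Let $g^{\Omega(1)}\le n\le g$, $\tau=n^{-\beta}$ and $\bar r\ge\max_x\dim L_F(x)$. Suppose that*

$$\bar r^2\tau^2g=O(1),\qquad \bar r\tau=o\big(\min_x\pi(x)\big).\tag{4}$$

*Suppose also that, except with negligible probability, the sampled payloads outside $F$ have slack $3n$ for the spaces $L_j=L_F(X_j)$. Then $\mathrm{LPN}_\beta$ implies that the mask is secure outside $F$.*

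The reduction chooses a term at each position and lets the unknown LPN errors replace a few of them by other valid terms. The resulting terms have the prescribed prior, while the possible replacements span every remaining linear direction. This is why dimension, rather than entropy, sets the threshold.

### 4.3 Theoretical guarantees

**The threshold.** For the benchmark, let

$$L=\mathrm{span}\{M_S+M_{S'}\}\subseteq\mathbb F^V,\qquad r=\dim L,$$

so that $1\le r<N$.

**Theorem 4.4** (Sharp threshold without the prefix). *Consider the benchmark in either of two regimes.*

- *(a) The parameters $(p,d,w)$ are fixed, $t=\varepsilon g$ for a fixed $\varepsilon\in(0,1)$, and $\beta=\frac12$.*
- *(b) The parameters vary with $N=O(g^\alpha)$, $t=g^\theta$, and $\beta=(\frac12+\alpha)/\theta$. Here $0\le\alpha<\frac12$ and $\frac12+\alpha<\theta<1$ are fixed.*

*Then the following hold as $g\to\infty$.*

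1. *If $K\ge r(g+t)$, Gaussian elimination recovers $S_1,\dots,S_{g+1}$ from the data alone, in polynomial time and with negligible failure probability.*
2. *If $K\le r(g-t)$ and $\mathrm{LPN}_\beta$ holds, the mask is secure outside $\emptyset$. Every efficient data-only solver then has $\gamma_g\le1/N+\mathrm{negl}(g)$.*

If $\mathrm{LPN}_\beta$ holds for every $\beta<1$, the case $\alpha=0$ locates the threshold for fixed parameters to within $g^{1/2+\eta}$ examples, for every $\eta>0$.

**Arbitrary terms and payloads.** In general, the best efficient step success is a step function of the sampling rate.

**Theorem 4.5** (Optimal efficient step success). *Fix $(V,\mu,C,\pi)$ and a noncritical $c>0$, and let $K=\lfloor cg\rfloor$.*

1. *Repeated Gaussian elimination recovers $X_0|_{F_c},\dots,X_g|_{F_c}$ in polynomial time, with negligible failure probability.*
2. *Under $\mathrm{LPN}_{1/2}$, the mask is secure outside $F_c$.*

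*Under this assumption, the optimal $\gamma_g$ among efficient data-only solvers is therefore $\Gamma(F_c)$, up to a negligible term.*

**Corollary 4.6** (Efficient Slepian–Wolf decoding). *In the setting of Thm. 4.5, suppose each encoder $v\in V$ publishes $\lfloor c\mu(v)g\rfloor$ independent uniformly random parities of $(X_1(v),\dots,X_g(v))$, with their coefficients. Under $\mathrm{LPN}_{1/2}$, an efficient decoder can recover $X_1,\dots,X_g$ with non-negligible probability if and only if $F_c=V$.*

**Why rounds are needed.** Let $V=\{1,2,3\}$ and $\mu=(3,2,4)/9$, and let $\pi$ be uniform on $C=\{(x,y,xy):x,y\in\mathbb F\}$. Here $R(A\mid\emptyset)=|A|$, so $F_c=\emptyset$ for $c<9/4$. Since

$$R(\{3\}\mid\emptyset)=1,\qquad R(\{1\}\mid\{3\})=\tfrac34,\qquad R(\{2\}\mid\{1,3\})=\tfrac12,$$

all three payloads are solved in turn once $c>9/4$. A single elimination has too few equations at payload 2 until $c=9/2$.

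Appendix A proves the lemmas and the hardness results. Appendix B proves the recovery results.

## 5 Consequences for the Benchmark

**Computing the threshold.** The matrix $(M_S(v))$ is a set-inclusion matrix. Wilson [1990] proved that, for $s\le\min(u,p-u)$, the inclusion matrix of $s$-subsets against $u$-subsets of $[p]$ has binary rank

$$\sum_{0\le i\le s:\ \binom{u-i}{s-i}\text{ odd}}\left[\binom pi-\binom p{i-1}\right].\tag{5}$$

If $d-1+w\le p$, take $(s,u)=(d-1,w)$. Otherwise pass to complements and take $(s,u)=(p-w,p-d+1)$. The affine dimension $r$ equals (5) if some odd number of monomials sum to zero on the sphere, and is one less otherwise.

For the experimental setting $p=12$, $d=4$, where $\log_2N\approx7.78$, this gives:

| Payload weight $w$ | 7 | 9 | 10 | 11 |
|---|---|---|---|---|
| Probability that a monomial fires | 0.16 | 0.38 | 0.55 | 0.75 |
| Examples protected per hidden term, $r$ | 219 | 208 | **54** | 11 |

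For $w=9$ and $w=10$, the 55 monomials containing a fixed variable sum to zero, because $\binom82$ and $\binom92$ are even. For $w=7$, all 220 monomials are independent. For $w=11$, the rank is 12 and every truth table has odd weight, so no odd sum vanishes.

**Balance does not maximize protection.** The benchmark chooses the weight whose firing probability is closest to one half, namely $w=10$. Choosing $w=9$ instead raises the threshold almost fourfold.

**The mask far outlasts its entropy.** For fixed $d$, balanced $w$ and $p\to\infty$, the term $i=s$ of (5) gives $r=(1-o(1))N$. In regime (b), the labels thus stay pseudorandom for $\Theta(gp^{d-1})$ examples, although the hidden terms hold only $O(g\log p)$ bits.

**Partial estimators.** A solver told all but a fixed set of $h$ prefix terms can subtract the known ones. Conversely, a depth-$h$ instance can be padded with known terms. For fixed parameters and $h\ge g^{\Omega(1)}$, the threshold for such a solver is therefore $(1+o(1))\,rh$.

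## 6 Discussion

Under low-noise LPN, the benchmark forces an efficient solver to use the prefix when the batch has fewer than about $rg$ examples, and stops doing so beyond that point. Below the threshold, no polynomial-time tool gives a shortcut.

Some hardness assumption is unavoidable. Given the inputs, at most $N^{g+1}$ label strings are possible. An NP oracle therefore distinguishes the labels from random once $K\ge(g+1)\log_2N+1$.

Our guarantees are asymptotic in $g$ and do not certify a security level at the depths used in the experiments. They leave open the critical rates in Thm. 4.5 and the regime $N\ge\sqrt g$.

## Impact Statement

These results give a rule for choosing batch sizes and payload distributions in masked reasoning benchmarks. The attacks concern synthetic tasks.

## A Proofs

### A.1 Proof of Lemma 4.1

The set $V$ is stable, so it suffices to show that stable sets are closed under intersection. Let $F,F'$ be stable, let $E=F\cap F'$, and take a nonempty $A\subseteq V\setminus E$. Put $A_1=A\cap F$, which is disjoint from $F'$, and $A_2=A\setminus F$.

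The space $L_E(x)$ contains both $L_F(x)$ and $L_{F'}(x)$. Consider the map restricting $L_E(x)|_A$ to $A_1$. Its image contains $L_{F'}(x)|_{A_1}$. Since $L_F(x)$ vanishes on $F$, its kernel contains $L_F(x)|_A\cong L_F(x)|_{A_2}$. Taking expected dimensions,

$$R(A\mid E)\ge R(A_1\mid F')+R(A_2\mid F)>c\mu(A).\qquad\square$$

### A.2 Proof of Lemma 4.2

**A counting bound.** For $1\le m\le2n$ and $\lambda=(\lambda_1,\dots,\lambda_K)\in(\mathbb F^m)^K$, define

$$T_j(\lambda)=\mathrm{span}\{\lambda_k\otimes\phi_j(v_k):k\in[K]\}\subseteq\mathbb F^m\otimes L_j^*,\qquad Q_m=\sum_\lambda2^{-\sum_j\dim T_j(\lambda)}.$$

We claim that $Q_m\le1+\delta$.

Group the indices by their space. If $\Lambda$ occurs $g_\Lambda$ times among the $L_j$, those indices share one space $T_\Lambda$. There are at most $(K2^m)^s$ possible $T_\Lambda$ of dimension $s$, since each has a basis of vectors of the form $\xi\otimes\phi_j(v_k)$.

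Now fix all the $T_\Lambda$, with dimensions $s_\Lambda$, and count the $\lambda$ that produce them. By independence of the functionals, the map

$$(\lambda_k)_{k\in I_j}\longmapsto\sum_{k\in I_j}\lambda_k\otimes\phi_j(v_k)$$

is injective. Its value must lie in $T_{L_j}$, which leaves at most $2^{s_{L_j}}$ choices for $(\lambda_k)_{k\in I_j}$. At most $g_\Lambda-3n$ of the sets $I_j$ belonging to $\Lambda$ are nonempty. Hence

$$Q_m\le\prod_\Lambda\sum_{s\ge0}\big(K2^m\cdot2^{g_\Lambda-3n}\cdot2^{-g_\Lambda}\big)^s\le(1-K2^{-n})^{-Z}=1+\delta.$$

**Part 1.** Let $u^1,\dots,u^n\in\mathbf L$ be the images under $U$ of the standard basis. Let $U(v)$ be the $n\times g$ matrix with entries $u^i_j(v)$. The constraint $\Phi_aU=0$ says that $U(v_k)a_k=0$ for every $k$. Given $U$, the density of $a$ relative to uniform is therefore

$$D_U(a)=\prod_k2^{\mathrm{rank}\,U(v_k)}\,\mathbf 1\{U(v_k)a_k=0\}.$$

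Let $U'$ be an independent copy, and let $W(v)$ stack $U(v)$ on $U'(v)$. For uniform $a$,

$$\mathbb E_a[D_UD_{U'}]\le\prod_k2^{2n-\mathrm{rank}\,W(v_k)}=\#\{\lambda\in(\mathbb F^{2n})^K:\lambda_k^{\top}W(v_k)=0\text{ for all }k\}.$$

Fix $\lambda$. The conditions in column $j$ say that the functionals $\lambda_k\otimes\phi_j(v_k)$ vanish on a uniform element of $L_j^{2n}$. This has probability $2^{-\dim T_j(\lambda)}$, independently over $j$. Thus

$$\mathbb E_a\big[(\mathbb E_UD_U)^2\big]\le Q_{2n}\le1+\delta.$$

The chi-squared divergence from uniform is at most $\delta$, and Cauchy–Schwarz gives the claim.

**Part 2.** A vector $\lambda\in\mathbb F^K$ annihilates the image of $\Phi_a$ exactly when $\sum_ka_{kj}\lambda_k\phi_j(v_k)=0$ for every $j$. These sums are independent over $j$ and uniform in $T_j(\lambda)$. A union bound over $\lambda\ne0$ gives failure probability at most $Q_1-1\le\delta$. $\square$

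### A.3 Proof of Lemma 4.3

Let $H_j=X_j+L_j$ and $\mathbf H=\prod_jH_j$. These affine spaces are determined by $z$. Their elements are stored as affine combinations of members of $C$. Bases and probability tables for the fibers are built into our circuits, and rounding the probabilities to $g$ bits has negligible effect.

Put $X=(X_1,\dots,X_g)$. Given $z$, let $U:\mathbb F^n\to\mathbf L$ be a uniform linear map, independent of $X$. Consider two laws for $(z,U,Y)$:

- $\mathcal P$: $Y=X+U\sigma$, for an independent uniform $\sigma\in\mathbb F^n$;
- $\mathcal Q$: $Y$ is uniform in $\mathbf H$, independently of $U$ given $z$.

Suppose the mask is not secure outside $F$. We will distinguish $\mathcal P$ from $\mathcal Q$, then recover $\sigma$ under $\mathcal P$, and finally solve LPN.

**Step 1: producing examples.** Given $(z,U,Y)$, draw $X_0$ and the payloads. For $v_k\in F$, draw $a_k$ uniformly. For $v_k\notin F$, draw $a_k$ uniformly from $\ker U(v_k)$. Output $X_0$, $z$ and the examples with labels

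$$y_k=X_0(v_k)+\sum_ja_{kj}Y_j(v_k).$$

Every element of $H_j$ equals $z_j$ on $F$, so the labels on $F$ are correct under both laws. Condition on $z$ and the payloads. Except with negligible probability, Lem. 4.2 applies to the examples outside $F$, with $Z\le|C|$ and negligible $\delta$.

Under $\mathcal P$, the contribution of $U\sigma$ vanishes and the labels satisfy (1). The addresses are conditionally independent of $(X_0,X)$ and negligibly far from uniform. The output is therefore negligibly far from the real distribution.

Under $\mathcal Q$, the addresses are conditionally independent of $(X_0,Y)$, so we may again replace them by uniform ones at negligible cost. Whenever $\Phi_a$ is onto, the uniformity of $Y$ makes the labels outside $F$ uniform given the rest of the output. The output is therefore negligibly far from the ideal distribution.

We obtain an efficient test that accepts $\mathcal P$ more often than $\mathcal Q$, by a margin $\varepsilon\ge g^{-O(1)}$ for infinitely many $g$.

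**Step 2: from testing to recovery.** This step follows Applebaum et al. [2007]. Given a sample of $\mathcal P$ and a uniform $\xi\in\mathbb F^n$, draw a uniform $u\in\mathbf L$ and put $U'=U+u\xi^\top$. Then

$$Y=X+U'\sigma+\langle\xi,\sigma\rangle u.$$

Given $z$, the variables $U',u,\xi,\sigma,X$ are independent. Conditioned on $\langle\xi,\sigma\rangle=1$, the triple $(z,U',Y)$ has law $\mathcal Q$. Conditioned on $\langle\xi,\sigma\rangle=0$, it is within $2^{-n}$ of $\mathcal P$.

Guess that $\langle\xi,\sigma\rangle=0$ exactly when the test accepts $(z,U',Y)$. This is correct with probability at least $\frac12+\frac\varepsilon2-O(2^{-n})\ge\frac12+\frac\varepsilon3$. So, with probability at least $\varepsilon/6$ over $(z,U,X,\sigma)$, the guess is correct with conditional probability at least $\frac12+\frac\varepsilon6$. Apply Goldreich–Levin and output a random member of the list. This gives an efficient algorithm $\mathcal I$ that finds $\sigma$ under $\mathcal P$ with probability $\varepsilon'\ge g^{-O(1)}$.

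**Step 3: turning LPN errors into terms.** Fix a fiber $C_\zeta$, with conditional prior $\pi_\zeta$ and affine dimension $r_\zeta\le\bar r$. For each $x\in C_\zeta$, choose $b_1(x),\dots,b_{r_\zeta}(x)\in C_\zeta$ so that the vectors $x+b_i(x)$ form a basis of $L_F(x)$.

Let $P_\zeta$ be the Markov matrix that moves $x$ to each $b_i(x)$ with probability

$$q=\frac{\tau}{1-\tau+r_\zeta\tau},$$

and otherwise stays at $x$. Here $q$ is the probability of each unit vector under Bernoulli$(\tau)^{r_\zeta}$, conditioned on weight at most one.

On row vectors with the $\ell_1$ norm, $\|I-P_\zeta\|\le2r_\zeta q\le2\bar r\tau=o(1)$. Hence

$$\nu_\zeta:=\pi_\zeta P_\zeta^{-1}=\sum_{i\ge0}\pi_\zeta(I-P_\zeta)^i$$

exists, has total mass one, and satisfies $\|\nu_\zeta-\pi_\zeta\|_1\le4\bar r\tau$. By (4), its entries are positive for large $g$. Thus $\nu_\zeta$ is a probability law with $\nu_\zeta P_\zeta=\pi_\zeta$.

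Now take an LPN instance with $\bar rg$ equations. Draw $z$ from its true law, and give each $j$ its own block $(G_j,G_j\sigma+e_j)$ of $r_{z_j}$ equations. Draw $x_j\sim\nu_{z_j}$. Let $B_j:\mathbb F^{r_{z_j}}\to L_j$ be the isomorphism sending the $i$-th unit vector to $x_j+b_i(x_j)$. Run $\mathcal I$ on $z$ and

$$U=(B_jG_j)_j,\qquad Y_j=x_j+B_j(G_j\sigma+e_j).$$

Then $Y=X+U\sigma$ with $X_j:=x_j+B_je_j$. Given $z$, all $x_j$ and all $e_j$, the map $U$ and the secret $\sigma$ are uniform and independent.

Let $\mathcal E$ be the event that every $e_j$ has weight at most one. Given $z$ and $\mathcal E$, the $X_j$ are independent with laws $\nu_{z_j}P_{z_j}=\pi_{z_j}$. So $(U,Y,\sigma)$ then has exactly its law under $\mathcal P$ given $z$. Moreover, uniformly in $z$,

$$\Pr[\mathcal E\mid z]\ge(1-\bar r^2\tau^2/2)^g=\Omega(1)$$

by (4). Averaging over $z$, we recover $\sigma$ with probability $\Omega(\varepsilon')$. Since $g\le\mathrm{poly}(n)$, this contradicts $\mathrm{LPN}_\beta$. $\square$

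### A.4 Proof of Theorem 4.4, part 2

We first record a consequence of symmetry.

**Lemma A.1** (Dimension is spread evenly). *In the benchmark, $\mu(A)\le\dim(L|_A)/r$ for every $A\subseteq V$.*

*Proof.* Choose a set $I$ of $r$ payloads whose evaluations form a basis of $L^*$. Permuting the $p$ variables preserves $L$, so $\kappa I$ has the same property for every permutation $\kappa$. Hence $|\kappa I\cap A|\le\dim(L|_A)$. For uniform $\kappa$, the left side has mean $r\mu(A)$. $\square$

In both regimes of the theorem,

$$t\le g,\qquad t\ge t^2/g\ge r\,g^{\Omega(1)}.\tag{6}$$

Take $F=\emptyset$, so that every $L_j=L$. For $T\subseteq[K]$, let $\mathrm{rk}(T)$ be the rank of the evaluations on $L$ at the payloads in $T$. By Lem. A.1, no evaluation is zero. Put $m=g-\lfloor t/2\rfloor$. We claim that, except with negligible probability,

$$|T|\le m\cdot\mathrm{rk}(T)\quad\text{for every }T\subseteq[K].\tag{7}$$

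If (7) fails for a set of rank $s\ge1$, then some $s$ examples span the evaluations of more than $(m-1)s$ others. Fix $s$ indices and condition on their payloads. By Lem. A.1, the payloads whose evaluations lie in their span have measure at most $s/r$. The number of other examples in that span is thus binomial with mean at most $s(g-t)$.

A failure requires this count to exceed its mean by at least $s(t/2-1)\ge st/4$. By Bernstein's inequality, this has probability at most $\exp(-st^2/32g)$. The total failure probability is at most

$$\sum_{s\ge1}K^s\exp(-st^2/32g),$$

which is negligible by (6).

Given (7), matroid partition splits the examples into $m$ independent sets. The payloads therefore have slack $\lfloor t/2\rfloor\ge3n$, where $n=\lfloor t/8\rfloor$.

It remains to check (4), with $\bar r=r$ and $\min\pi=1/N$. In regime (a), $\tau=\Theta(g^{-1/2})$, while $r$ and $N$ are fixed. In regime (b), $\tau=\Theta(g^{-1/2-\alpha})$ and $r<N=O(g^\alpha)$. In both cases $r^2\tau^2g=O(1)$ and $r\tau N\to0$. Lem. 4.3 gives security, and (2) applies with $\Gamma(\emptyset)=1/N$. $\square$

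### A.5 Proof of Theorem 4.5, part 2

Let $K_A$ count the examples with payload in $A$. By Hoeffding's inequality, except with negligible probability, all $A,F\subseteq V$ satisfy

$$K_A=c\mu(A)g+O(g^{2/3}),\qquad\sum_{j=1}^g\dim\big(L_F(X_j)|_A\big)=gR(A\mid F)+O(g^{2/3}),\tag{8}$$

and each $x\in C$ occurs at least $\pi(x)g/2$ times among $X_1,\dots,X_g$.

Let $F=F_c$. By (3), there is $\eta>0$ with $R(A\mid F)-c\mu(A)\ge\eta$ for every nonempty $A\subseteq V\setminus F$. Put $n=\lfloor\kappa g\rfloor$, where the constant $\kappa>0$ satisfies $3\kappa<\frac12\min\pi$ and $3\kappa|C||V|<\eta/2$.

For each space occurring among the $L_j=L_F(X_j)$, set aside $3n$ of its indices. Let $J$ be the set of remaining indices. Take a nonempty set $T$ of examples outside $F$, and let $A$ be its set of payloads. For large $g$,

$$\sum_{j\in J}\dim(L_j|_A)\ge gR(A\mid F)-3n|C||V|-O(g^{2/3})\ge K_A\ge|T|.$$

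Here $\dim(L_j|_A)$ is the rank of $(\phi_j(v_k))_{k\in T}$. Matroid partition over the indices in $J$ shows that the payloads outside $F$ have slack $3n$. Condition (4) holds with $\bar r=|V|$ and $\tau=n^{-1/2}$, so Lem. 4.3 applies. $\square$

### A.6 Proof of Corollary 4.6

The proofs of both parts of Thm. 4.5 use only that the payloads are independent of the terms and addresses, and that their counts satisfy (8). They therefore apply to fixed counts $c\mu(v)g+O(\sqrt g)$. The term $X_0$ is immaterial, since a decoder can add it and a security test can subtract it.

If $F_c=V$, part 1 gives a decoder. Otherwise, add $\lfloor\sqrt g\rfloor$ extra examples at a payload outside $F_c$. Run the supposed decoder on the original examples, and accept if its output predicts all the extra labels. This test accepts the real distribution with non-negligible probability, and the ideal distribution with probability at most $2^{-\lfloor\sqrt g\rfloor}$. That contradicts part 2. $\square$

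## B Recovery in Polynomial Time without the Prefix

### B.1 Proof of Theorem 4.4, part 1

Keep $\lceil r(g+t)\rceil$ examples. Write each unknown term as $\sum_Sc_{j,S}M_S$ with $\sum_Sc_{j,S}=1$, and solve (1) for the coefficients by Gaussian elimination. A solution exists. We show that every solution gives the true functions $X_0,\dots,X_g$.

For a subspace $W\subseteq L$ of dimension $s\ge1$, let $\mathrm{supp}\,W$ be the set of payloads where some member of $W$ is nonzero. The restriction of $L$ to the complement has dimension at most $r-s$. Lem. A.1 therefore gives $\mu(\mathrm{supp}\,W)\ge s/r$.

The expected number of examples in $\mathrm{supp}\,W$ is thus at least $s(g+t)$. By the Chernoff bound with relative deviation $t/4g$, there are at least $s(g+t/2)$ such examples, except with probability $\exp(-st^2/32g)$. There are at most $2^{rs}$ subspaces of dimension $s$. By (6), the bound holds for all $W$ at once, except with negligible probability. Fix such payloads.

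Any solution differs from the truth by some $(D_0,\dots,D_g)\in L^{g+1}$ satisfying

$$D_0(v_k)+\sum_{j=1}^ga_{kj}D_j(v_k)=0\quad\text{for all }k.\tag{9}$$

Let $W=\mathrm{span}(D_1,\dots,D_g)$ have dimension $s$. If $s=0$, then (9) forces $D_0=0$, because each nonzero member of $L$ is nonzero at some sampled payload.

If $s\ge1$, each example in $\mathrm{supp}\,W$ satisfies (9) with probability $\frac12$, independently over the addresses. There are at most $2^r\cdot2^{rs}\cdot2^{sg}$ differences with a given $s$. The probability that any of them satisfies (9) is at most

$$\sum_{s\ge1}2^{r+rs+sg}\,2^{-s(g+t/2)}\le\sum_{s\ge1}2^{-s(t/2-2r)},$$

which is negligible by (6).

Finally, the sampled payloads separate the $N$ monomials. Comparing values on them identifies every support in polynomial time. $\square$

### B.2 Proof of Theorem 4.5, part 1

The algorithm maintains a set $F$ on which $X_0,\dots,X_g$ are known, starting from $F=\emptyset$. Condition on terms and payloads satisfying (8).

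Suppose $F$ is not stable, and put $\Delta(A)=c\mu(A)-R(A\mid F)$. Since $c$ is noncritical, some $A\subseteq V\setminus F$ has $\Delta(A)>0$. Choose an inclusion-minimal such $A$, so that $\Delta(B)\le0$ for all $B\subsetneq A$.

Solve the equations (1) whose payloads lie in $A$. The unknown for $X_0|_A$ ranges over $\mathbb F^A$. For $j\ge1$, the unknown for $X_j|_A$ ranges over $(X_j+L_F(X_j))|_A$, an affine space determined by the known values $X_j|_F$.

Consider the difference $(D_0,\dots,D_g)$ between a solution and the truth. Let $B\subseteq A$ be the common zero set of $D_1,\dots,D_g$. If $B=A$, then $D_0=0$ too, because every payload in $A$ has been sampled. For a given $B\subsetneq A$, the number of possible differences is, by (8), at most

$$2^{g(R(A\mid F)-R(B\mid F))+O(g^{2/3})}.$$

Each satisfies the homogeneous equations with probability at most $2^{-K_{A\setminus B}}$ over the addresses. A wrong solution therefore exists with probability at most

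$$\sum_{B\subsetneq A}2^{-g(\Delta(A)-\Delta(B))+O(g^{2/3})}=2^{-\Omega(g)}.$$

Replace $F$ by $F\cup A$ and repeat. The sequence of sets depends only on the model and on $c$, so a union bound covers all of the at most $|V|$ rounds. The final set is stable and hence contains $F_c$.

Outputting the most probable term consistent with $X_0|_{F_c}$ succeeds with probability at least $\Gamma(F_c)-\mathrm{negl}(g)$. This matches the upper bound given by part 2 and (2). $\square$
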